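# Symmetric Scans: Order-Independent State-Space Networks Compute Exactly the SKK Invariants of Triangulated Manifolds

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A selective scan reads the cells of a complex in some order, but a prediction about the complex should not depend on that order. We determine which topological invariants remain efficiently computable under this requirement, for networks that interleave scans with incidence message passing. On bounded-degree triangulations of closed oriented smooth $d$-manifolds with $n$ cells, there is a dichotomy. Suppose an invariant is determined by the characteristic numbers, the Euler characteristic and, when $d\equiv1\pmod 4$, the Kervaire semicharacteristic. Then, for every $\varepsilon>0$, it is computed correctly in every order with constant depth and $O(n^{\varepsilon})$ bits of state. Every other invariant requires $\text{depth}^2\times\text{width}=\Omega(n)$. The easy invariants are exactly the functions of the controllable cut-and-paste (SKK) class, which is the information detected by invertible topological field theories. Replacing scans by global sums loses exactly the semicharacteristic. In dimension one, order-independent scans can efficiently tell one directed cycle from two, but not from three.

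## 1 INTRODUCTION

Topological deep learning represents data as complexes of ranked cells, and one of its aims is to detect their global shape. Message passing along incidences is local, so recent architectures add a global operation of linear cost. One choice is a sum over all cells, as in virtual nodes and linear attention. Another is a selective state-space scan.

A scan needs an ordering of the cells, which a complex does not supply. The CCMamba paper (Anonymous, 2027) isolates this difficulty. Its scanning model, CCMamba-S, is sensitive to the ordering. Its equivariant model, CCMamba-K, gives up the scan, and only this second model receives an expressivity theorem. The paper leaves open whether scans can be reconciled with symmetry, and what they can express.

Symmetry need not hold layer by layer. A determinant is computed in a basis and does not depend on it. In the same way, a network may use the ordering freely, provided that its output is the same for all orderings. This leads to our question: *Which topological invariants can a scan network compute correctly in every ordering, and is any of them beyond the reach of pooling?*

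Our contributions are as follows.

- **A complete classification.** In every dimension, we identify the invariants that order-independent scan networks compute with subpolynomial depth and width. All others have polynomial cost (Theorem 1). No additivity or other structure is assumed of the invariant.
- **A separation from pooling.** Scans compute the Kervaire semicharacteristic in every ordering. Networks based on global sums cannot do so efficiently, even with unique identifiers. This is the only difference between the two models on manifold invariants.
- **The cost of exact symmetry.** Connectivity and orientability are hard if every ordering must give the right answer. They become easy if only most orderings must (Proposition 2).

## 2 PRELIMINARIES

**Complexes.** Inputs are nonempty finite simplicial complexes of dimension at most $d$, where $d\ge1$. They have at most $n$ cells, ranked by dimension. They have *degree* at most $\Delta$, meaning that each vertex lies in at most $\Delta$ cells. A complex is given by its signed incidence matrices $I_k$. An *ordering* is a linear order on each rank. Implied constants may depend on $d$, $\Delta$ and the invariant considered. Logarithms are binary.

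A *triangulated manifold* is a complex PL homeomorphic to a smooth triangulation of a closed smooth manifold, possibly disconnected. In the *oriented* setting, the top cells carry the orientation of the manifold. Vertices are always oriented positively, and all remaining cell orientations are arbitrary. An *invariant* is a function, with values in any set, that is unchanged by PL homeomorphisms (orientation-preserving ones in the oriented setting). This includes all homeomorphism invariants.

**Networks.** We count width in bits and assume $w\ge\log n$.

**Definition 1 (Scan network).** A scan network of depth $L$ and width $w$ keeps a $w$-bit state $h_\sigma$ at each cell, initially its rank. Each layer has two steps.

1. Each cell updates its state from the multiset of states, ranks and incidence signs of its immediate faces and cofaces.
2. Along each rank, a forward recurrence $y_i=R(y_{i-1},h_i)$ and a backward recurrence $y'_i=R'(y'_{i+1},h_i)$ run with $w$-bit states. Cell $i$ then updates its state from $(y_i,y'_i)$.

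The output is $\rho\big(\sum_\sigma g(h_\sigma)\big)$, with the sum in an abelian group of order at most $2^w$. All maps are arbitrary and may depend on $n$ and on the layer. The network *computes* $f$ if it outputs $f(K)$ for every admissible input $K$ and every ordering.

At finite precision, a CCMamba-S layer is a constant number of these layers. Our lower bounds allow all of Definition 1. Our constructions use only the *Mamba form*

$$y_i=A(h_i)\odot y_{i-1}+B(h_i),$$

with gates in $\{0,1\}$ and integer coordinates of $O(\log n)$ bits. Their incidence steps can be carried out by multiplying with $I_k$, $|I_k|$ and their transposes, since a multiset of boundedly many integers is determined by boundedly many power sums.

**Definition 2 (Pooling network).** A pooling network replaces step 2 by giving every cell a global sum $\sum_\sigma g(h_\sigma)$ in an abelian group of order at most $2^w$. Each cell also receives its position in the ordering as an identifier.

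In fixed-point arithmetic, this covers sum-based virtual nodes, linear attention and CCMamba-K.

**Three invariants.** For a closed oriented $d$-manifold $M$, let $c(M)$ list its Stiefel–Whitney and Pontryagin numbers, and let $\chi(M)$ be its Euler characteristic. With real Betti numbers $b_i$, put

$$\kappa(M)=\sum_i b_{2i}(M)\bmod 2\quad\text{if } d\equiv1\pmod4,\qquad \kappa(M)=0\quad\text{otherwise}.$$

In the first case $\kappa$ is the Kervaire semicharacteristic. For $d=1$ it is the parity of the number of circles. We write

$$\Phi(M)=\big(c(M),\chi(M),\kappa(M)\big).$$

The triple $\Phi$ is a complete invariant of the SKK class of $M$ (Karras et al., 1973). Characters of the SKK group classify invertible topological field theories (see Hoekzema et al., 2025). These two facts explain our terminology and are not used in the proofs.

## 3 SELECTIVE SCANS FOR THE SEMICHARACTERISTIC

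The invariants $c$ and $\chi$ are sums of local terms. The semicharacteristic needs a different method. We first express it through the crossings of a chord diagram drawn along the scan order, and then count those crossings modulo two. All proofs are in Appendix B.

### 3.1 From Poincaré Duality to a Chord Diagram

Fix a constant $q$, and let the $i$-th vertex own the *addresses* $q(i-1),\dots,qi-1$. A *chord diagram* $\mu$ is a set of disjoint pairs of addresses. Two chords *cross* if their ends interleave, and $\operatorname{cr}(\mu)$ counts crossing pairs. If the chords are directed, $\operatorname{rev}(\mu)$ counts those that point towards the smaller address.

**Definition 3 (Local chord diagram).** A diagram is *local* if the two ends of each chord belong to equal or adjacent vertices, and each vertex can determine its chords from the positions and incidence signs in a neighbourhood of bounded radius.

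**Lemma 1 (Chord formula).** *Let $d\equiv1\pmod4$. For some $q=q(d,\Delta)$, every oriented triangulated $d$-manifold $K$, in every ordering, has a local diagram $\mu$ of directed chords with*

$$\kappa(K)\equiv\operatorname{cr}(\mu)+\operatorname{rev}(\mu)\pmod 2 .$$

### 3.2 Crossing Parity in Every Ordering

In an arbitrary ordering, $\Omega(n)$ chords may pass over one point of the sequence, so a scan cannot remember them all. We instead take two chords that join the same two blocks of addresses and reconnect them, obtaining one chord inside each block. The change in crossing parity depends only on their four ends. The new chords communicate through the old ones, so the step can be repeated.

**Lemma 2 (Crossing parity).** *For every integer $1\le t\le\sqrt{\log n}$, a scan network in Mamba form of depth $O(2^t)$ and width $O(n^{2/t}\log n)$ computes $\operatorname{cr}(\mu)\bmod 2$ for a local diagram $\mu$, in every ordering.*

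## 4 ANALYSIS OF ORDER-INDEPENDENT NETWORKS

For the converse, we find a modification of a complex that small networks cannot detect. We then show that it connects any two manifolds with the same $\Phi$.

**Definition 4 (Double switch).** Let a complex $X$ contain eight disjoint copies $T_1^\pm,\dots,T_4^\pm$ of a complex $T$. For $\pi\in S_4$, form $X[\pi]$ by attaching four cylinders $T\times[0,1]$, the $i$-th joining $T_i^-$ to $T_{\pi(i)}^+$. Passing between $X[\mathrm{id}]$ and $X[(12)(34)]$ is a *double switch*.

For a smooth manifold, we obtain $X$ by removing four disjoint embedded collars $\Sigma\times[0,1]$, where $\Sigma$ is a closed $(d-1)$-manifold. In the oriented setting the embeddings preserve orientation. A smooth triangulation $T$ of $\Sigma$, placed on all eight boundary copies, extends over $X$ (Munkres, 1966, Theorem 10.6). So Definition 4 applies.

**Lemma 3 (Switches are hard to detect).** *Fix $X$. There is a $\Delta$ such that any scan or pooling network that distinguishes the triangulations of $X[\mathrm{id}]$ from those of $X[(12)(34)]$ in every ordering has $L^2w=\Omega(n)$. This holds even if cells are sorted by their numbers of faces and cofaces, as in CCMamba-S, and only ties are broken arbitrarily.*

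**Proposition 1 (Switches generate).** *Each of the following pairs is joined by a finite sequence of double switches.*

- *(a) Two closed oriented $d$-manifolds with the same $\Phi$.*
- *(b) Two connected closed oriented $d$-manifolds with the same $\Phi$, through connected manifolds.*
- *(c) Two closed unoriented $d$-manifolds with the same Stiefel–Whitney numbers and the same $\chi$.*
- *(d) Two complexes of dimension at most $d$ with the same $\chi$, if homotopy equivalences are allowed between switches.*

Pooling has one further obstruction.

**Lemma 4 (Pooling misses the semicharacteristic).** *Let $d\equiv1\pmod4$ and fix a closed oriented $d$-manifold $M$. There is a $\Delta$ such that any pooling network whose output determines $\kappa$ on the triangulated manifolds oriented bordant to $M$ has $L^2w=\Omega(n)$.*

These statements combine into the main result.

**Theorem 1 (Expressivity of order-independent scans).** *Let $f$ be any invariant of oriented triangulated $d$-manifolds.*

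1. ***Upper bound.*** *If $f$ is a function of $\Phi$, then for every $\Delta$ and every integer $1\le t\le\sqrt{\log n}$, a scan network in Mamba form of depth $O(2^t)$ and width $O(n^{2/t}\log n)$ computes $f$.*
2. ***Lower bound.*** *Otherwise there is a $\Delta$ for which every scan network computing $f$ has $L^2w=\Omega(n)$.*
3. ***Pooling.*** *If $f$ is a function of $(c,\chi)$, then for every $\Delta$ a pooling network of depth $O(1)$ and width $O(\log n)$ computes it. Otherwise there is a $\Delta$ for which every pooling network computing $f$ has $L^2w=\Omega(n)$.*

A constant $t$ gives constant depth and width $O(n^\varepsilon)$. Taking $t=\lfloor\sqrt{\log n}\rfloor$ makes both depth and width $2^{O(\sqrt{\log n})}$. At constant depth the lower bounds are tight up to a logarithm, since $O(n\log n)$ bits hold the whole complex.

## 5 CONSEQUENCES

**Other input classes.** The dichotomy of parts 1 and 2 extends as follows.

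**Corollary 1.** *In each row below, every function of the listed data satisfies the upper bound of Theorem 1(1). Every other invariant satisfies the lower bound of Theorem 1(2).*

| Inputs | Invariance | Data |
|---|---|---|
| Connected oriented manifolds | PL homeomorphism | $c,\ \chi,\ \kappa$ |
| Unoriented manifolds | PL homeomorphism | Stiefel–Whitney numbers, $\chi$ |
| All complexes of dimension at most $d$ | Homotopy equivalence | $\chi$ |

**Low dimensions.** For surfaces, the easy invariants are the functions of $\chi$. For 3-manifolds, only constants are easy. For oriented 4-manifolds, the easy invariants are the functions of $\chi$ and the signature. The first two cases are the dimensions covered by the MANTRA benchmark (Ballester et al., 2025).

**Corollary 2.** *In every ordering, one directed cycle can be distinguished from two with constant depth and width $O(n^\varepsilon)$. Distinguishing one directed cycle from three requires $L^2w=\Omega(n)$. So does distinguishing the unoriented torus from the Klein bottle.*

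**Random orderings.** These lower bounds depend on the demand that every ordering work.

**Proposition 2.** *A scan network in Mamba form of depth and width $n^{o(1)}$ computes $b_0$ and $b_d$ of each unoriented triangulated $d$-manifold, with probability $1-o(1)$ over a uniformly random ordering. Hence it decides connectivity and orientability, and finds all Betti numbers of a surface.*

## 6 DISCUSSION

Exact order-independence is compatible with scans, and discarding the scan has a real cost. On manifold invariants, that cost is the semicharacteristic. Exact order-independence also has a cost, since it rules out efficient computation of connectivity and orientability.

The results concern what finite-precision networks can represent as the input grows. They make no claim about training or about small benchmark instances. In our constructions the output is invariant, while the hidden states depend on the ordering. We leave open whether polylogarithmic depth and width suffice for $\kappa$, and what the classification is for PL manifolds with no smooth structure.

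## A RELATED WORK

**Expressive power on graphs and complexes.** The closest result on scans is that of Behrouz et al. (2024). They show that recurrent models reading $N$ edge tokens need depth $\Omega(N^{1/8})$ or width $\tilde\Omega(N^{1/4})$ to decide connectivity. That bound concerns one task and has no message passing between scans. Eitan et al. (2025) use coverings to show that higher-order message passing misses orientability and homology. Such arguments do not apply once a scan supplies identifiers. Loukas (2020) derives depth–width bounds for message passing from distributed computing. We know of no earlier classification of the invariants computed by scan networks.

**Order-independent computation.** Feldman et al. (2006) show that a single deterministic streaming pass computing a symmetric function can be replaced by mergeable summaries of comparable size. Theorem 1 shows that sums cannot replace scans when incidence steps are interleaved. Permutation parity also underlies Niemistö's example of a nonlocal order-invariant query in logic with modular counting (see Harwath and Schweikardt, 2016).

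**Sources of the techniques.** Korzeniewski (2005) relates the semicharacteristic to the sign of the torsion of Poincaré duality. Lemma 1 is a localized form of that relation, which we prove directly. The recursive pairing in Lemma 2 is in the spirit of Wagner (2002) and of short cycle decompositions (Parter and Yogev, 2019). Lemma 3 combines the commutator trick of Barrington (1989) with the moving-cut simulation of Das Sarma et al. (2012). The handle calculation in Proposition 1 follows Karras et al. (1973). They work in a group completion, whereas we must also prove cancellation, because our invariants need not be additive. Proposition 2 combines an expansion argument in the style of Bollobás and Chung (1988) with the algorithm of Chang and Saranurak (2020).

## B THEORETICAL PROOF

Besides standard algebraic and differential topology, we use five published results.

- **(F1)** Closed oriented smooth manifolds are oriented bordant exactly when their Stiefel–Whitney and Pontryagin numbers agree (Wall, 1960). Unoriented bordism is determined by Stiefel–Whitney numbers (Thom, 1954).
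- **(F2)** A compact oriented manifold $W$ of dimension $4k+2$ satisfies $\chi(W)\equiv\kappa(\partial W)\pmod 2$ (Kervaire, 1956; Karras et al., 1973).
- **(F3)** On combinatorial manifolds with ordered vertices, each characteristic class is represented by a cocycle whose value on a simplex depends only on the ordered subcomplex generated by the simplices meeting it (Levitt and Rourke, 1978). We apply this to Stiefel–Whitney monomials and rational Pontryagin monomials.
- **(F4)** Suppose two parties hold $x,y\in\{0,1\}^m$, and $x_i=y_i=1$ for at most one $i$. Deciding whether such an $i$ exists takes $\Omega(m)$ bits of communication (Razborov, 1992).
- **(F5)** On a graph of conductance $\phi$ with at most $n$ vertices, a deterministic distributed algorithm finds a minimum spanning tree in $\operatorname{poly}(1/\phi)\,n^{o(1)}$ rounds. In each round, neighbours exchange $O(\log n)$ bits (Chang and Saranurak, 2020, Theorem 1.4).

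### B.1 The Chord Formula

*Proof for Lemma 1.* We construct a vector space with a canonical orientation and compute that orientation in two ways.

**Orientation of an exact differential.** Let $D$ be a linear map on a finite-dimensional real space $E$ with $\ker D=\operatorname{im}D$. If $e_1,\dots,e_r$ is a basis of a complement of $\ker D$, then

$$(e_1,De_1,\dots,e_r,De_r)$$

is a basis of $E$. Its orientation $o(D)$ is independent of choices. Indeed, adding kernel vectors to the $e_i$ is a change of basis of determinant $1$, and transforming them by a matrix $U$ has determinant $(\det U)^2$.

Suppose instead that $D^2=0$ and that $D$ preserves a filtration whose successive quotients are exact. Choose the vectors $e_i$ in each quotient and lift them to $E$. The lifts and their images form a basis of $E$. Hence $D$ is exact, and $o(D)$ is the concatenation of the orientations of the quotients. These have even dimension, so their order is irrelevant.

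**The duality cone.** The simplices of the barycentric subdivision of $K$ are flags $F=(\sigma_0\subsetneq\dots\subsetneq\sigma_j)$ of cells, oriented in this order. Let $(C,\partial)$ be its real chain complex. Let $C^*$ be the dual, with dual basis $F^*$ and $\delta=\partial^\top$. Write the fundamental cycle as $z=\sum_F z_FF$, summed over full flags, with $z_F=\pm1$. For $\xi\in C^p$ put

$$\psi\xi=\sum_F z_F\,\xi(\sigma_0,\dots,\sigma_p)\,(\sigma_p,\dots,\sigma_d).$$

Then $\langle\eta,\psi\xi\rangle=\langle\xi\smile\eta,z\rangle$. The Leibniz rule and $\partial z=0$ give $\psi\delta\xi+(-1)^p\partial\psi\xi=0$. Put $\epsilon_p=(-1)^{p(p-1)/2}$ and $\theta=\epsilon_p\psi$ on $C^p$. Since $\epsilon_{p+1}=(-1)^p\epsilon_p$, we have $\partial\theta+\theta\delta=0$. Therefore

$$D(x,\xi)=(\partial x+\theta\xi,\ \delta\xi)$$

satisfies $D^2=0$ on $E=C\oplus C^*$.

For any basis $x_i$ of $C$, let $o_0$ be the orientation $(x_1,x_1^*,x_2,x_2^*,\dots)$ of $E$. It does not depend on the basis.

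**Global computation.** Choose a homogeneous basis of $C$ consisting of cycles $h_a$ that represent a basis of homology, together with pairs $u_b$ and $v_b=\partial u_b$. Then $\delta h_a^*=\delta u_b^*=0$ and $\delta v_b^*=u_b^*$. The map $D$ preserves the filtration

$$\operatorname{span}(u_b,v_b)\ \subset\ C\oplus\operatorname{span}(h_a^*)\ \subset\ E .$$

The first and last quotients are exact. For each $b$ they contribute $(u_b,v_b,v_b^*,u_b^*)$, which is an even permutation of $(u_b,u_b^*,v_b,v_b^*)$.

On the middle quotient, $Dh_a=0$ and $Dh_a^*=\sum_{a'}\Gamma_{aa'}h_{a'}$, where

$$\Gamma_{aa'}=\epsilon_{\deg h_a}\langle h_a^*\smile h_{a'}^*,z\rangle .$$

Since $d\equiv1\pmod4$, we have $\epsilon_p=\epsilon_{d-p}$, and $p(d-p)$ is even. Thus $\Gamma$ is symmetric and pairs even degrees with odd degrees:

$$\Gamma=\begin{pmatrix}0&V\\V^\top&0\end{pmatrix}.$$

By Poincaré duality, $V$ is invertible of size $\sum_i b_{2i}$. So the middle quotient is exact, and $\operatorname{sgn}\det\Gamma=(-1)^\kappa$. There are evenly many $h_a$, so reversing all the pairs $(h_a^*,h_a)$ costs no sign. We conclude that

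$$o(D)=(-1)^{\kappa(K)}\,o_0. \tag{1}$$

**Local computation.** For a cell $\sigma$ of rank $p$, let $E_\sigma$ be spanned by the $F$ whose first entry is $\sigma$ and the $F^*$ whose last entry is $\sigma$. These spaces partition the standard basis of $E$.

Deleting an entry of a flag can only enlarge its first entry. Inserting an entry can only enlarge its last entry. Also, $\theta$ sends $F^*$ to flags that begin where $F$ ends. Hence

$$DE_\sigma\subseteq\bigoplus_{\tau\supseteq\sigma}E_\tau .$$

Adding the cells in order of decreasing rank therefore gives a $D$-invariant filtration with quotients $(E_\sigma,D_\sigma)$.

The cochain part of $E_\sigma$ is the relative cochain complex of the subdivided pair $(\sigma,\partial\sigma)$. The chain part is the relative chain complex of the dual cell $(\sigma^\vee,\partial\sigma^\vee)$, a ball of dimension $d-p$. Each has one-dimensional homology, in its top degree.

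Let $F$ be a full flag of faces of $\sigma$. Then $F^*$ is a top cocycle of the first complex, and $\theta F^*$ is a nonzero top cycle of the second. So $\theta$ induces an isomorphism on homology, and its cone $D_\sigma$ is exact.

The space $E_\sigma$ has positive even dimension. We can therefore list its standard basis in an order representing $o(D_\sigma)$. Any concatenation of these lists represents $o(D)$.

**The diagram.** Store the list for $\sigma$ at consecutive addresses of the earliest vertex of $\sigma$. Each vertex needs boundedly many addresses. Resolve all choices lexicographically by vertex positions. For each flag $F$, draw a chord from the address of $F$ to that of $F^*$.

Both ends of this chord belong to vertices of the last cell of $F$. Each $D_\sigma$ is determined by a bounded neighbourhood of $\sigma$. So the diagram is local.

The permutation taking the list $(F,F^*)_F$ to the list in address order has sign $(-1)^{\operatorname{cr}(\mu)+\operatorname{rev}(\mu)}$, by the usual sign rule for perfect matchings. The first list represents $o_0$ and the second represents $o(D)$. Comparing with (1) proves the lemma. ∎

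### B.2 Crossing Parity

*Proof for Lemma 2.* A *word* is $O(\log n)$ bits. One prefix sum gives each vertex its position. After $O(1)$ incidence steps, each vertex knows its chords.

**Scans over addresses.** A Mamba-form scan over addresses takes $O(1)$ layers. Each vertex composes the updates of its $q$ addresses, and the composite is again in Mamba form. To recover the states at individual addresses, a vertex also needs its predecessor's state. One more scan provides it, with odd and even positions overwriting separate registers.

We use two operations, in many registers at once and in either direction. The first is a prefix sum restarted at block boundaries, which also yields block totals. The second copies the most recently written value.

**The invariant.** Put $k=\lceil(qn)^{1/t}\rceil$. A *$j$-block* is an interval of addresses $[uk^{t-j},(u+1)k^{t-j})$ with $u$ an integer. After stage $j$ we have a diagram $\mu_j$ and one bit at each address, such that:

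- the two ends of each chord lie in the same $j$-block and know each other's address;
- $\operatorname{cr}(\mu)\equiv\operatorname{cr}(\mu_j)+(\text{sum of the bits})\pmod2$;
- a procedure $\mathrm{Swap}_j$ of $\lambda_j$ layers lets the two ends of every chord exchange a word simultaneously.

Initially $\mu_0=\mu$, the bits are zero, and $\lambda_0=O(1)$ by locality.

For the next stage, number the $k$ sub-blocks of each $j$-block. A chord has *type* $(a,b)$ if its left end is in sub-block $a$ and its right end is in sub-block $b$. Chords with $a=b$ are kept. The others are processed as follows, using $O(1)$ scan registers per type, shared by all blocks.

**Step 1: pair the chords.** Within each block and type, use a prefix sum to number the chords by their right ends. Pair the first with the second, the third with the fourth, and so on. The block total identifies the unpaired chord, if there is one.

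Paired right ends can now exchange words in $O(1)$ layers. In a forward scan the odd-numbered ends write and the even-numbered ends read. In a backward scan the roles are reversed.

**Step 2: delete unpaired chords.** A block has at most one unpaired chord of each type. Block totals therefore tell every address the ends of all unpaired chords in its block.

Every other chord adds, to the bit at its left end, the number of unpaired chords that it crosses. Every unpaired chord adds the number of unpaired chords with smaller left end that it crosses. Chords in different blocks do not cross, so this counts exactly the crossings lost by deleting the unpaired chords. Delete them.

**Step 3: reconnect.** Let $\{p,r\}$ and $\{p',r'\}$ be paired, with $p,p'<r<r'$. Replace them by $\{p,p'\}$ and $\{r,r'\}$. Each new chord lies in a $(j+1)$-block.

The new chords do not cross each other, and the old ones cross exactly when $p<p'$. Now consider any third chord. Modulo two, its number of crossings with either pair equals the number of the four points that lie between its ends. So the replacement changes the total crossing parity by $\mathbf 1[p<p']$, whatever the rest of the diagram is.

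Address $r$ learns $p'$ from $r'$ and adds this value to its bit. Viewing the replacements as successive shows that the parity invariant is preserved. Call the resulting diagram $\mu_{j+1}$.

**Step 4: restore communication.** Define $\mathrm{Swap}_{j+1}$ in three parts.

1. Run $\mathrm{Swap}_j$. This serves the kept chords and moves the words of $p,p'$ to $r,r'$.
2. Let $r$ and $r'$ exchange their own words and the words just received, as in Step 1.
3. Run $\mathrm{Swap}_j$ again, delivering the word of $p'$ to $p$ and the word of $p$ to $p'$.

Thus $\lambda_{j+1}=2\lambda_j+O(1)$. One call tells every end its new partner's address.

**Cost.** A $t$-block is a single address, so $\mu_t$ is empty and the readout sums the bits. The depth is $\sum_{j\le t}O(\lambda_j)=O(2^t)$.

A scan uses $O(k^2)$ words. Each address also keeps $O(1)$ words per stage, for its role and for words in transit. Since $t\le2^t\le n^{1/t}$, the width is $O((k^2+t)\log n)=O(n^{2/t}\log n)$. ∎

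### B.3 Hardness of a Double Switch

*Proof for Lemma 3.* Let $a=(12)$ and $b=(13)(24)$. For bits $x,y$, the product $a^xb^ya^xb^y$ equals $(12)(34)$ if $x=y=1$, and is the identity otherwise.

**The instances.** Put $\ell=2L+2$. Fix a product triangulation of $T\times[0,\ell]$ with vertices at the integer levels, and call four copies of it a *bundle*. Join $4m$ bundles end to end, with junctions numbered $0,\dots,4m$. Attach junction $0$ to the $T_i^-$ in $X$, and junction $4m$ to the $T_i^+$.

Given an instance $(x,y)$ of (F4), connect the four strands at junctions $4i-4,\dots,4i-1$ by

$$a^{x_i},\quad b^{y_i},\quad a^{x_i},\quad b^{y_i}.$$

Use the identity at the last junction. The resulting complex triangulates $X[(12)(34)]$ if $x$ and $y$ intersect, and $X[\mathrm{id}]$ otherwise. It has $O(mL)$ cells, and its degree is bounded in terms of $X$.

Orient corresponding cells in the copies of $T$ and of the cylinder alike. The set of cells is then independent of $(x,y)$, as are their orientations and their numbers of faces and cofaces. Only incidences at the junctions vary.

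**The ordering.** Give vertices height $0$ on $X$ and at even junctions, height $\ell$ at odd junctions, and interpolate linearly along cylinders. The height of a cell is the least height of its vertices. Incident cells differ in height by at most one.

Sort each rank by the numbers of faces and cofaces, then by height, and then in a fixed way. This ordering is independent of $(x,y)$. It consists of $O(1)$ runs, each sorted by height.

**The simulation.** Alice holds $x$ and Bob holds $y$. We maintain that, after $j\le L$ layers, Alice knows the states at heights at most $\ell-1-j$, and Bob knows those at heights at least $1+j$. These ranges always cover all cells. The initial states are known to both.

An incidence step shrinks each range by one and needs no communication. The cells in Alice's new range have no incidences that depend on $y$, and those in Bob's have none that depend on $x$.

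In each run, Alice's cells form a prefix and Bob's form a suffix. For a forward scan, Alice scans her prefix and sends Bob the state entering his suffix. Bob scans the suffix and sends Alice the state leaving the run. Backward scans are symmetric. For a global sum, including the readout, they split the cells at height $L+1$ and exchange partial sums.

They obtain the output with $O(Lw)$ bits, so (F4) gives $Lw=\Omega(m)$. If $n/L$ exceeds a suitable constant, we may take $m=\Omega(n/L)$, which proves the claim. Otherwise $L=\Omega(n)$ and the claim is immediate. ∎

### B.4 Double Switches Generate

*Proof for Proposition 1.* **(a)** Let $[M]$ be the class of a nonempty closed oriented $d$-manifold under double switches and orientation-preserving diffeomorphisms. Disjoint union makes these classes a commutative semigroup.

A *single switch* reconnects two collars $\Sigma\times[0,1]$ crosswise. Switching two consecutive collars inside a longer one splits off a copy of $S^1\times\Sigma$ and leaves the rest unchanged. Any single switch can be completed to a double switch by adding one of this kind. So if $N$ arises from $M$ by a single switch along $\Sigma$, then

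$$[M]=[N]+[S^1\times\Sigma]. \tag{2}$$

*An identity element.* Apply (2) to two consecutive collars of a small sphere. This gives $[M]=[M]+2[S^1\times S^{d-1}]$ for every $M$. The semigroup therefore has an identity $0$, and we put $[\varnothing]=0$. Note that a summand of an invertible element is invertible.

*The sphere is invertible.* In a representative of $0$, take two disjoint balls. Choose collars of their boundaries, one pointing outward and one inward. Reflect the sphere coordinate if necessary to preserve orientation. The switch joins the two balls into a copy of $S^d$. By (2), $s=[S^d]$ is a summand of $0$ and is therefore invertible.

*The effect of a handle.* Let $M'$ arise from $M$ by attaching an oriented handle of index $j$, where $1\le j\le d$. This replaces

$$P_j=S^{j-1}\times D^{d-j+1}\qquad\text{by}\qquad Q_j=D^j\times S^{d-j}.$$

The boundary of the handle is $S^d=P_j\cup Q_j$. A single switch along $\partial P_j$ exchanges the piece $P_j\subset M$ with the piece $Q_j\subset S^d$. It turns $M\sqcup S^d$ into $M'\sqcup(S^{j-1}\times S^{d-j+1})$. By (2),

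$$[M]+s=[M']+e_j,\qquad e_j=[S^{j-1}\times S^{d-j+1}]+[S^1\times\partial P_j].$$

Every component appearing in $e_j$ has an orientation-reversing diffeomorphism, so $e_j$ depends only on $j$. Taking $M=S^d$ shows that $e_j$ is invertible. Thus every handle of index $j$ adds the same element $\gamma_j=s-e_j$.

Handles of index $0$ and $d+1$ create and remove a sphere, so they add $\gamma_0=s$ and $\gamma_{d+1}=-s$. Attaching a cancelling pair of handles to $S^d$ gives $\gamma_j+\gamma_{j+1}=0$ for $0\le j\le d$. Hence $\gamma_j=(-1)^js$. For odd $d$, the case $j=d+1$ gives $2s=0$.

A handle decomposition of any oriented bordism $W$ from $M$ to $M'$ now yields

$$[M']=[M]+\chi(W,M)\,s. \tag{3}$$

*Conclusion.* Suppose $\Phi(M)=\Phi(M')$. A bordism $W$ exists by (F1).

- If $d$ is even, then $2\chi(W)=\chi(M)+\chi(M')$, so $\chi(W,M)=0$.
- If $d\equiv1\pmod4$, then $\chi(W,M)=\chi(W)$ is even by (F2), and $2s=0$.
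- If $d\equiv3\pmod4$, apply (3) to the closed manifold $\mathbb{CP}^{(d+1)/2}$. Its Euler characteristic is odd and $2s=0$, so $s=0$.

In every case $[M']=[M]$.

**(b)** For $d\le2$, a connected oriented manifold is determined by $\chi$. Let $d\ge3$, and put $H=S^1\times S^{d-1}$ and $G=S^2\times S^{d-2}$.

Take two spheres $P_2\cup Q_2$, one with its collar pointing from $P_2$ to $Q_2$ and the other with the reverse. A single switch turns them into $H$ and $G$. Take two such pairs, and form the connected sum of all four spheres with $M$, using points on the negative sides of their collars. The double switch takes $M$ to $M\,\#\,2H\,\#\,2G$.

Now let $M=M_0,\dots,M_k=M'$ be the sequence from (a). Choose an even $r$ at least as large as the number of components of the cut manifold $X$ in every step. Form $M_i^+$ by attaching $r$ oriented 1-handles that make $M_i$ connected, and then taking the connected sum with $r$ copies of $G$.

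The result is the connected sum of the components of $M_i$ with $r+1-b_0(M_i)$ copies of $H$ and $r$ copies of $G$. It therefore does not depend on the choices. For step $i$, make all attachments inside $X$ and use the handles to connect $X$. The same double switch then takes $M_i^+$ to $M_{i+1}^+$.

Finally, $M_0^+=M\,\#\,rH\,\#\,rG$ is reached from $M$ by $r/2$ of the moves above. The same holds for $M'$.

**(c)** The derivation of (3) works without orientations, and (F1) supplies $W$. The even case is unchanged. For odd $d$, applying (3) to $\mathbb{RP}^{d+1}$ gives $s=0$.

**(d)** Every finite CW complex is homotopy equivalent to a finite simplicial complex of the same dimension, so we may work with CW complexes up to homotopy. Let $1\le j\le d$, and represent an attaching map by a simplicial map $\alpha:T\to Y$, where $T$ is a triangulated $(j-1)$-sphere.

Attach to $Y$ the mapping cylinder of $\alpha$, with free end $T_1^-$. Attach three mapping cylinders of the constant map to a base vertex, with free ends $T_2^-,T_3^-,T_4^-$. Add, disjointly, a cone on $T_1^+$ and three further copies $T_2^+,T_3^+,T_4^+$. For the resulting $X$,

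$$X[\mathrm{id}]\simeq Y\cup_\alpha e^j,\qquad X[(12)(34)]\simeq Y\vee S^j .$$

Apply this to each cell of positive dimension, starting from the top. Every complex is then joined to one that depends only on its number of cells in each dimension.

Wedging on a $j$-disc adds one cell in each of the dimensions $j-1$ and $j$, without changing the homotopy type. Such additions equalize any two vectors of cell counts with the same alternating sum. ∎

### B.5 The Obstruction to Pooling

*Proof for Lemma 4.* Let $\Sigma=\mathbb{CP}^{(d-1)/2}$, which is a point if $d=1$. The manifold $S^1\times\Sigma$ bounds. Its even Betti numbers sum to $(d+1)/2$, which is odd.

Take $m$ triangulated cylinders $\Sigma\times[0,4L+4]$. For $\pi\in S_m$, glue the end of cylinder $i$ to the start of cylinder $\pi(i)$. Add a fixed disjoint triangulation of $M$, and call the result $K_\pi$. It has $O(mL)$ cells and bounded degree, and it is bordant to $M$. Moreover,

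$$\kappa(K_\pi)\equiv\kappa(M)+\#\{\text{cycles of }\pi\}\pmod 2 .$$

So the network's output determines $\operatorname{sgn}\pi$. Name each junction after the cylinder that starts there, and fix an ordering independent of $\pi$.

The *transcript* is the list of all global sums, including the readout. It lies in an abelian group $Z$ of order at most $2^{(L+1)w}$. Fix $\tau\in Z$, and run the network while supplying the entries of $\tau$ in place of the true sums. By induction over layers, the true transcript is $\tau$ exactly when the sums produced in this run equal $\tau$.

In this run, a cell's states depend only on its neighbourhood of radius $L$. Group the half-cylinders by the junction at which they meet. The sums produced then have the form

$$z_0+\sum_{i=1}^m z\big(i,\pi(i)\big),$$

where $z_0$ and the $z(i,j)$ are elements of $Z$ depending on $\tau$ but not on $\pi$. Averaging over the characters $\omega$ of $Z$ gives

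$$\sum_{\pi\text{ with transcript }\tau}\operatorname{sgn}\pi=\frac1{|Z|}\sum_\omega\omega(z_0-\tau)\,\det\big[\omega(z(i,j))\big]_{i,j}.$$

By Hadamard's inequality, the right side has modulus at most $m^{m/2}$. All terms on the left have the same sign, because the transcript determines the output. So each transcript occurs for at most $m^{m/2}$ permutations, and

$$2^{(L+1)w}\ \ge\ \frac{m!}{m^{m/2}}\ \ge\ \Big(\frac{m}{e^2}\Big)^{m/2}.$$

Take $m=\Omega(n/L)$, as in the proof of Lemma 3. ∎

### B.6 The Classification

*Proof of Theorem 1.* Vertex positions supply the order needed in (F3). In $O(1)$ incidence steps, each top cell learns its ordered neighbourhood and its coefficient in the fundamental cycle. It then evaluates the local cocycles. Only finitely many ordered neighbourhoods occur at degree $\Delta$, so the rational values have a common denominator. The readout obtains $c$, and also $\chi=\sum_\sigma(-1)^{\dim\sigma}$, with $O(\log n)$ bits.

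This proves the upper bound in part 3. A scan network obtains positions by a prefix sum and can do the same. Since $\operatorname{rev}(\mu)$ is a sum of local terms, Lemmas 1 and 2 supply $\kappa$. This proves part 1.

Suppose $f$ is not a function of $\Phi$. Then two manifolds have equal $\Phi$ and different values of $f$. By Proposition 1(a), some double switch changes $f$. Lemma 3 gives $L^2w=\Omega(n)$ for both kinds of network, which proves part 2.

It remains to treat pooling when $f$ is a function of $\Phi$ but not of $(c,\chi)$. Then $d\equiv1\pmod4$, so $\chi=0$. On some bordism class, $f$ takes different values for the two values of $\kappa$. Lemma 4 completes part 3. ∎

*Proof of Corollary 1.* The upper bounds were just proved, since Stiefel–Whitney numbers and $\chi$ need no orientation. For the lower bounds, use Proposition 1(b), (c) or (d) in place of (a). ∎

*Proof of Corollary 2.* One cycle and two cycles have different $\kappa$. A double switch at four consecutive collars of a circle yields three circles, so Lemma 3 applies.

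On the torus, put collars 1 and 3 consecutively along a nonseparating circle. Put collars 2 and 4 consecutively around a small disc, and reflect the circle coordinate of collar 4. The double switch reglues both circles by a reflection. Regluing the disc changes nothing, and regluing the nonseparating circle gives the Klein bottle. Lemma 3 applies again. ∎

### B.7 Random Orderings

*Proof for Proposition 2.* Let $G$ be the 1-skeleton, with $N\le n$ vertices, none of them isolated. Let $P$ be the path through the vertices in scan order, and put $\beta=1/\log^2n$.

**Expansion.** We claim that, with probability $1-o(1)$, every set of $u\le N/2$ vertices has at least $\beta u$ boundary edges in $G\cup P$. For $u\le\log^2n$ this holds because $P$ is connected.

Let $u>\log^2n$. At most $2(n+1)^{\beta u}=2^{o(u)}$ sets of positions have fewer than $\beta u$ boundary edges in $P$. Fix one such set $S$ of size $u$.

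Repeat the following $\lfloor u/(16\Delta)\rfloor$ times. Reveal the vertex at a fresh position of $S$. If it has no revealed $G$-neighbour, reveal the position of one of its neighbours.

Throughout, the revealed vertices and their neighbours number at most $u/8\le N/16$. So the new vertex has no revealed neighbour with conditional probability at least $14/15$. Its chosen neighbour then lies outside $S$ with probability at least $7/16$. Each step therefore finds a new boundary edge with conditional probability at least $1/3$.

By the Chernoff bound, fewer than $\beta u$ edges are found with probability $e^{-\Omega(u)}$. A union bound over $S$ and $u$ proves the claim.

**Components.** The graph $G\cup P$ has bounded degree and, by the claim, conductance $\Omega(\beta)$. One communication round on it takes $O(1)$ layers, using incidence steps for $G$ and scans for $P$. Each vertex can store all the messages it receives. So (F5) runs with depth and width $n^{o(1)}$.

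Give the edges of $G$ weight $0$ and the other edges weight $1$. A minimum spanning tree then has weight $b_0-1$.

**Orientations.** Let each vertex simulate its two local orientations, and lift the edges of $G$ to the orientation double cover, with weight $0$. Add weight-one edges joining the two copies of each vertex, and run $P$ through one copy of each.

Consider a set of at most $N$ simulated vertices. Suppose it contains both copies of $u$ vertices and exactly one copy of $u'$ others. Its boundary has size at least $\max\{u',\ \beta u-O(u')\}$. So the conductance is still $\Omega(\beta)$.

The same algorithm now counts the components of the double cover. There are $b_0+b_d$ of them, because $b_d$ counts the orientable components. The manifold is orientable exactly when $b_d=b_0$. For a surface, $b_1=b_0+b_2-\chi$. ∎
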